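# Modal Principal Component Analysis beyond Uniform Convergence

Claude

*Autonomous unpublished manuscript*

**Keywords:** principal component analysis, mode estimation, high-dimensional statistics

## Abstract

Modal principal component analysis (MPCA) finds minor components by maximizing a kernel density estimate of the projected data. Its justification is that this estimate converges uniformly. When the dimension $d$ is much larger than $nh$, where $n$ is the sample size and $h$ the bandwidth, the maximum of the estimate diverges. We determine what MPCA estimates in this situation, for log-concave distributions with well-conditioned covariance and any fixed number of components. The answer depends on $\gamma=\lim\log(n/d)/\log(1/h)$. If $\gamma\ge1$, MPCA asymptotically maximizes the population objective, even when its own objective diverges. If $\gamma<1$, it behaves, on the exponential scale, like a random draw from the population objective raised to the power $d/(1-\gamma)$. For Gaussian data with a well-separated minor axis, the variance along the estimated axis is inflated by exactly the factor $1/\gamma$. For a hidden Laplace axis, the correlation with the truth vanishes discontinuously.

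## 1 Introduction

Principal component analysis (PCA) can be made robust by replacing the variance of the projected data with another index (Li and Chen, 1985; Croux and Ruiz-Gazen, 2005). The modal PCA (MPCA) of Sando and Hino (2020) uses the height of a kernel density estimate at its mode. Its first minor component is the normal of the hyperplane around which the observations are most concentrated. A related estimator based on the Hough transform was analyzed by Goldenshluger and Zeevi (2004).

Sando and Hino proved that the MPCA objective converges uniformly in fixed dimension, and they use a bandwidth of order $n^{-1/5}$. However, any $d$ observations lie on a hyperplane, so the maximum of the objective is at least $d/(\sqrt{2\pi}\,nh)$. With their bandwidth it diverges once $d\gg n^{4/5}$, although the sample covariance of log-concave data is consistent for all $d=o(n)$ (Adamczak et al., 2010). The peak found by MPCA is then spurious. We ask whether its *direction* still estimates anything.

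Spurious projections have been studied mainly for isotropic Gaussian data. Diaconis and Freedman (1984) showed that all projections are nearly Gaussian in Kolmogorov distance when $d/n\to0$. Bickel et al. (2018) and Montanari and Zhou (2022) bounded the set of attainable projections when $d$ is proportional to $n$, and Huang et al. (2026) studied algorithmic thresholds. Weak limits of projections do not detect the peaks considered here, which contain a vanishing fraction of the data. Moreover, to locate the highest peak we need its height to second order, because its leading term does not depend on the distribution.

Our answer has a one-dimensional precedent: the smallest spacing in a sample from a density $f$ is asymptotically located with density proportional to $f^2$ (see, e.g., arXiv:2612.18415). The competition between peaks resembles the random energy model of Derrida (1981). Our proofs use planting (Achlioptas and Coja-Oghlan, 2008) and the combination of a second moment bound with concentration (Frieze, 1990). Moment methods were applied to projection pursuit by Montanari and Zhou (2022).

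We make three contributions.

- We prove that MPCA is consistent whenever $d\le(nh)\,n^{o(1)}$. This range includes cases in which the objective diverges.
- Beyond this range, we show that the minor components are governed by an explicit power of the population objective. No other feature of the distribution enters, and no smoothness is assumed.
- We derive exact thresholds for recovering a Gaussian minor axis and a hidden Laplace axis. The first example shows that the consistency range is sharp.

Section 2 fixes the setting, Section 3 states the theorems, and Section 4 treats the two examples. The proofs follow the conclusion, in Appendices A–D.

## 2 Notation and Problem Setting

Let $X_1,\dots,X_n$ be independent copies of a random vector $X\in\mathbb R^d$, whose law may depend on $n$. We make two assumptions throughout.

1. $X$ has a log-concave density, and the eigenvalues of its covariance $\Sigma$ lie in a fixed compact subinterval of $(0,\infty)$.
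2. $d=n^{a+o(1)}$ and $h=n^{-b+o(1)}$, where $0<a<1$ and $b>0$.

Put
$$\gamma=\frac{1-a}{b},\qquad \kappa=\frac1{1-\gamma}\quad(\text{if }\gamma<1).$$
Let $\phi_h$ be the density of $\mathcal N(0,h^2)$. The unit sphere of a subspace $V$ is denoted by $\mathcal S(V)$, and its uniform probability measure by $\sigma_V$. The number $r$ of components is fixed.

**Definition 2.1 (Minor components; Sando and Hino, 2020).** For $j=1,\dots,r$, let $\hat V_j=\{\hat v_1,\dots,\hat v_{j-1}\}^\perp$ and
$$(\hat v_j,\hat m_j)\in\operatorname*{argmax}_{v\in\mathcal S(\hat V_j),\ m\in\mathbb R}\ \frac1n\sum_{i=1}^n\phi_h(v^\top X_i-m).$$

The population objective is the height of the mode of the projected density,
$$M(v)=\sup_m f_{v^\top X}(m).$$
We compare MPCA with a procedure that samples from $M$ instead of maximizing it.

**Definition 2.2 (Tempered components).** For $\gamma<1$, let
$$\mathcal Z(V)=\int M^{\kappa d}\,d\sigma_V.$$
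Let $\Pi$ be the law of the orthonormal frame $(v_1,\dots,v_r)$ in which, given its predecessors, $v_j$ has density $M^{\kappa d}/\mathcal Z(V_j)$ with respect to $\sigma_{V_j}$. Here $V_j=\{v_1,\dots,v_{j-1}\}^\perp$.

## 3 Theoretical Properties

### 3.1 Consistency without Convergence of the Objective

**Theorem 3.1 (Consistency).** *If $\gamma\ge1$, then for every $j\le r$,*
$$M(\hat v_j)=\max_{v\in\mathcal S(\hat V_j)}M(v)-o_p(1).$$

For example, take $h=n^{-1/5}$ and $d\sim n^{4/5}\log n$. The maximum of the empirical objective tends to infinity while $M$ stays bounded. Nevertheless, the empirical maximizer asymptotically maximizes $M$.

### 3.2 Minor Components beyond the Threshold

For a set $B$ of frames, let $B^\varepsilon$ be the set of frames within Euclidean distance $\varepsilon$ of $B$.

**Theorem 3.2 (MPCA as a sampler).** *Let $\gamma<1$ and fix $\varepsilon>0$. For any deterministic Borel sets $B_n$ of frames,*
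$$\Pi(B_n^\varepsilon)\le e^{-\varepsilon d}\ \text{ for all large }n\quad\Longrightarrow\quad P\big((\hat v_1,\dots,\hat v_r)\in B_n\big)\to0.$$
*Moreover, each of the $r$ maxima in Definition 2.1 equals $(1+o_p(1))\,\kappa d/(\sqrt{2\pi}\,nh)$.*

In particular, suppose that a 1-Lipschitz statistic of the frame concentrates under $\Pi$, with deviation probabilities exponentially small in $d$. Then it concentrates around the same value for MPCA. The power $\kappa d$ does not depend on the constant factor in the bandwidth.

An informal count explains this power. A given set of $k>d$ observations fits within distance $h$ of some hyperplane with probability roughly $h^{k-d}$. The equation $\binom nk h^{k-d}\approx1$ gives $k\approx\kappa d$. Such a coincidence occurs near the direction $v$ at a rate proportional to $M(v)^k$. The proof has to control the other factors of size $e^{O(d)}$, any of which could change the answer.

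## 4 Examples

### 4.1 Gaussian Data

For Gaussian data, $M(v)=(2\pi v^\top\Sigma v)^{-1/2}$. Let $\lambda_1\le\lambda_2\le\cdots$ be the eigenvalues of $\Sigma$, and put $\bar\gamma=\min(\gamma,1)$.

**Corollary 4.1 (Variance inflation).** *If $X$ is Gaussian, then for $j\le r$,*
$$\hat v_j^\top\Sigma\hat v_j\le\frac{\lambda_j}{\bar\gamma}+o_p(1),\qquad \hat v_1^\top\Sigma\hat v_1\ge\min\Big(\lambda_2,\frac{\lambda_1}{\bar\gamma}\Big)-o_p(1).$$
*If $\Sigma=\operatorname{diag}(\lambda,1,\dots,1)$ with fixed $0<\lambda<1$, then*
$$(\hat v_1^\top e_1)^2\ \xrightarrow{\ p\ }\ \frac{(\bar\gamma-\lambda)_+}{\bar\gamma\,(1-\lambda)}.$$

Thus the variance along $\hat v_1$ is $\lambda_1/\bar\gamma+o_p(1)$ whenever $\lambda_2\ge\lambda_1/\bar\gamma$, whatever the rest of the spectrum is. In the diagonal example with $h\asymp n^{-1/5}$, there are three regimes:

| Exponent $a$ of the dimension | Behavior of $\hat v_1$ |
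|---|---|
| $a\le4/5$ | consistent |
| $4/5<a<1-\lambda/5$ | inconsistent, but correlated with $e_1$ |
| $a\ge1-\lambda/5$ | asymptotically orthogonal to $e_1$ |

The formula resembles the phase transition of classical PCA (Baik et al., 2005; Paul, 2007), but it is controlled by a ratio of logarithms instead of $d/n$.

### 4.2 A Hidden Laplace Axis

Let $X$ have independent coordinates of unit variance, the first Laplace and the others Gaussian. The covariance is the identity, while $M$ is maximized at $\pm e_1$. Define
$$\zeta(q)=\log\int\phi_1(t)\,\frac{e^{qt^2/2}}{1+qt^2/2}\,dt,\qquad \kappa_c=\inf_{0<q<1}\frac{-\log(1-q)}{2\zeta(q)}.$$

**Corollary 4.2 (Discontinuous transition).** *We have $1<\kappa_c<\infty$, and the infimum is attained at some $q_c\in(0,1)$. If $1<\kappa<\kappa_c$, then $(\hat v_1^\top e_1)^2=o_p(1)$. If $\kappa>\kappa_c$, then $(\hat v_1^\top e_1)^2\ge q_c-o_p(1)$.*

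## Conclusion

MPCA continues to respond to its population objective after the kernel density estimate has failed. It maximizes that objective up to $d=(nh)n^{o(1)}$, and beyond this point it behaves like a sample from a power of it. To guarantee consistency over the class considered here, the bandwidth must satisfy $h\ge(d/n)^{1+o(1)}$, and this suffices.

Our results concern global maximizers, deterministic bandwidths, and a fixed number of minor components. They do not describe local search algorithms, or the principal components that remain after nearly $d$ minor components have been removed.

## Appendix A: Preliminary Lemmas

By translation we assume $EX=0$. The constants $c,C>0$ do not depend on $n$ and may change from line to line. "With high probability" means with probability tending to one. Write
$$z_i=(X_i,-1),\qquad\theta=(v,m),\qquad K(t)=e^{-t^2/2},\qquad H(\theta)=\sum_iK(\theta^\top z_i/h).$$
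Call $\theta$ *normalized* if $|v|=1$. MPCA maximizes $H$ over normalized $\theta$. Let $H^*(V)$ be the maximum subject to $v\in V$, and let $\mathcal V$ be the set of subspaces of codimension less than $r$.

We use three known results.

**(F1)** Marginals of $X$ are log-concave. Those of any fixed dimension, in orthonormal coordinates, have density at most $C$. Also $c\le M\le C$ on the unit sphere (Lovász and Vempala, 2007).

**(F2)** The Poincaré constant of $X$ is at most $C\log d$ (Klartag, 2023). Hence, by Bobkov and Ledoux (1997), a Lipschitz function $f(X_1,\dots,X_s)$ with $\sum_i|\nabla_if|^2\le\alpha_2^2$ and $\max_i|\nabla_if|\le\alpha_\infty$ satisfies
$$P(|f-Ef|\ge t)\le2\exp\Big(-c\min\Big\{\frac{t^2}{\alpha_2^2\log d},\frac{t}{\alpha_\infty\sqrt{\log d}}\Big\}\Big).$$

**(F3)** Let $Y=\sup_f\sum_if(X_i)$, over a separable class of $[0,1]$-valued functions. Then (Boucheron et al., 2000)
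$$P(Y\ge EY+t)\le e^{-t^2/(2EY+2t/3)},\qquad P(Y\le EY-t)\le e^{-t^2/(2EY)}.$$

By (F2), the event $\mathcal E=\{\max_i|z_i|^2\le Cd\}$ has high probability. The set $\mathcal V$ has an $n^{-C}$-net of size $e^{O(d\log n)}$. On $\mathcal E$, replacing $V$ by its nearest net point changes $H^*(V)$ by at most one.

Put $\Omega=(2\pi e/d)^{d/2}$. The unit ball of $\mathbb R^{d+1}$ has volume $\Omega e^{o(d)}$. The same holds for the product of a shell around the unit sphere of $\mathbb R^d$ with an interval, provided the shell has width between $n^{-C}$ and $o(1)$ and the interval has length between $n^{-C}$ and $n^C$.

Finally, let
$$\Lambda(s)=\int(e^{sK(t)}-1)\,dt=\sum_{j\ge1}\frac{s^j}{j!}\sqrt{\frac{2\pi}j}.$$
Laplace's method gives $\Lambda(s)\sim e^s\sqrt{2\pi/s}$ and $\Lambda'(s)/\Lambda(s)=1+O(1/s)$ as $s\to\infty$.

**Lemma A.1.** *For $1/2\le|v|\le2$ and $0<t\le1$, the interval $J(v,t)=\{f_{v^\top X}\ge e^{-t}M(v)\}$ has length at least $ct$ and lies in $[-Ct^{-1/2},Ct^{-1/2}]$. On this range of $v$, the function $M$ has a modulus of continuity independent of $n$.*

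**Proof.** The length $\ell(t)$ is nonnegative and concave on $(0,\infty)$. By Jensen's inequality,
$$1=M(v)\int_0^\infty\ell(t)e^{-t}dt\le M(v)\ell(1).$$
So $t/M(v)\le\ell(t)\le e/M(v)$ for $t\le1$. The interval has probability at least $t/e$, and Chebyshev's inequality locates it. It follows from the length bound that $\sup_mE\phi_{t^2}(v^\top X-m)$ is within $Ct$ of $M(v)$. This supremum is $Ct^{-4}$-Lipschitz in $v$. ∎

**Lemma A.2.** *Fix $\theta$, and put $K_i=K(\theta^\top z_i/h)$ and $A=\sum_iK_iz_iz_i^\top$. Let $n^{-C}\le g\le1$ and $\eta>0$. The ball of radius $g/\sqrt\eta$ about $\theta$ contains a set of volume*
$$\Omega g^d\det(A/d+\eta\,\mathrm{Id})^{-1/2}e^{o(d)}$$
*on which $H\ge H(\theta)-dg^2/(2h^2)$.*

**Proof.** Convexity of $e^{-x}$ gives
$$H(\theta+\xi)\ge H(\theta)-\frac{2\theta^\top A\xi+\xi^\top A\xi}{2h^2}.$$
Take a half of the ellipsoid $\xi^\top(A/d+\eta\,\mathrm{Id})\xi\le g^2$ on which $\theta^\top A\xi\le0$. ∎

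**Lemma A.3.** *Let $L\ge1$, $0<s\le n$, and let $M_1>0$ be constant. The probability that $\mathcal E$ holds and some normalized $\theta$ with $M(v)\le M_1$ has $H(\theta)\ge L$ is at most*
$$\exp\Big\{-sL+(M_1+o(1))nh\Lambda(s)+d\log\frac{\sqrt{1+s}}h+Cd\log\Big(2+\frac Ld\Big)\Big\}.$$

**Proof.** By moving $m$ we may assume $H(\theta)=L$. On $\mathcal E$ we then have $|m|\le n$ and $\operatorname{tr}A\le CdL$, so $\log\det(A/d+\mathrm{Id})\le Cd\log(2+L/d)$. Apply Lemma A.2 with $\eta=1$ and $g=h/\sqrt{1+s}$. It bounds from below the volume of the set on which $sH\ge sL-d/2$, inside the deterministic region
$$||v|-1|\le h,\qquad|m|\le n+1,\qquad M(v)\le M_1+o(1).$$
This region has volume at most $\Omega e^{o(d)}$. At each of its points, $Ee^{sH(\theta)}\le\exp\{nhM(v)\Lambda(s)\}$. Integrate this bound and use Markov's inequality. ∎

For lower bounds we plant a cluster in the sample. Let $k=dn^{o(1)}$ be an integer and $\psi$ a bounded probability density on $\mathbb R$. Put
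$$F(\theta)=E\psi(\theta^\top z_1),\qquad W_I(\theta)=\prod_{i\in I}\frac{\psi(\theta^\top z_i)}{F(\theta)}.$$
Let $\vartheta=\vartheta(\theta,\theta')$ be the sine of the angle between $v$ and $v'$. Let $\nu$ be a probability measure on $\{1\le|v|\le2,\ F(\theta)\ge c\}$ such that
$$\nu\{\theta':\vartheta(\theta,\theta')\le t\}\le(Ct)^{d-1}\quad\text{for all }\theta\text{ and }t>0.\tag{1}$$
Under the *planted law* $\mathbb Q$, we draw $\theta\sim\nu$, a uniform $k$-subset $I$ of $\{1,\dots,n\}$, and data with density $W_I(\theta)$ relative to $P$. For an event $G$ in $(\theta,I,\text{data})$, let $G'$ be the same event for an independent pair $(\theta',I')$ and the same data.

**Lemma A.4.** *There is a constant $C_1$, depending only on the preceding constants, with the following property. Let $\mathbb Q(G)\ge3/4$, $L=dn^{o(1)}$ and $\rho\ge n^{-C}$. Suppose that*
$$(C_1\rho)^{d-1}\Big(1+\frac{C_1k}{n\rho}\Big)^k\le1,\tag{2}$$
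$$E\big[W_I(\theta)W_{I'}(\theta')\,1_G1_{G'};\ \vartheta\le\rho\big]\le1,\tag{3}$$
*where the data in (3) have law $P$, independently of both pairs. Suppose also that one of the following holds.*

*(a) On $G$, some normalized $\tilde\theta$ satisfies $\sum_{i\in I}K(\tilde\theta^\top z_i/h)\ge L$.*

*(b) On $G$, $\theta$ is normalized and $H(\theta)\ge L$. Moreover, $\sup_x\int K((v^\top x-m)/h)\,d\nu\le n^{-c}$.*

*Then $P(H^*(\mathbb R^d)\le L-t)\le\exp(-d^{1+c})$ for every $t=dn^{o(1)}$ and all large $n$.*

**Proof.** *Second moment.* Let $U$ be the average of $W_I(\theta)1_G$ over $(\theta,I)$, and put $q=k/n$. By (F1), the density of $(v^\top X,v'^\top X)$ is at most $C/\vartheta$. Hence the expectation of $W_I(\theta)W_{I'}(\theta')$ over the data is at most $(C/\vartheta)^{|I\cap I'|}$. Since $P(S\subset I')\le q^{|S|}$, its average over $I'$ is at most $(1+Cq/\vartheta)^k$.

Pairs with $\vartheta>\sqrt q$ therefore contribute at most $e^{Ck\sqrt q}$ to $EU^2$. For $\rho\le x\le\sqrt q$, pairs with $x<\vartheta\le2x$ contribute at most $(C_1x)^{d-1}(1+C_1q/x)^k$. The logarithm of this expression is convex in $\log x$. It is nonpositive at $x=\sqrt q$, and at $x=\rho$ by (2). Summing over $O(\log n)$ dyadic ranges and using (3), we get $EU^2\le\exp(d^{1-c})$. By Cauchy–Schwarz, every event $\mathcal A$ depending only on the data satisfies
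$$\mathbb Q(G\cap\mathcal A)\ge\tfrac12\quad\Longrightarrow\quad P(\mathcal A)\ge\tfrac14\exp(-d^{1-c}).\tag{4}$$

*Amplification.* Put $Y_0=0$ and
$$Y_R=\sup_{\theta_1,\dots,\theta_R\text{ normalized}}\ \sum_i\Big[1-\prod_{l\le R}\big(1-K(\theta_l^\top z_i/h)\big)\Big].$$
Then (F3) applies to $Y_R$, and $Y_R\le RH^*(\mathbb R^d)$. Let $R_0=\lfloor n^{c'}\rfloor$ and
$$\Delta=C\big(R_0Ln^{-c}+\sqrt{R_0Ld^{1-c}}\big),$$
with $c'>0$ small enough that $\Delta\le dn^{-c'}$. We prove by induction that $EY_R\ge R(L-\Delta)$ for $R\le R_0$.

Assume this for some $R<R_0$. Generate the planted data from a $P$-sample by replacing the observations in $I$. Let $w_i$ be the summands of a choice that attains $Y_R$, up to one, for the original sample. They are independent of $(\theta,I)$. By (F3), with probability at least $0.9$,
$$\sum_iw_i\ge R(L-\Delta)-3\sqrt{RL}-1.$$
Append $\tilde\theta$ in case (a), or $\theta$ in case (b), to this choice. On $G$ we obtain $Y_{R+1}\ge L+\sum_iw_i-\text{loss}$. The loss is $\sum_{i\in I}w_i$, with the additional term $\sum_{i\notin I}w_iK(\theta^\top z_i/h)$ in case (b). Given the original sample, its mean is at most $n^{-c}\sum_iw_i$. By Markov's inequality, with $\mathbb Q$-probability at least $1/2$ we have both $G$ and
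$$Y_{R+1}\ge L+R(L-\Delta)-3\sqrt{RL}-1-10n^{-c}RL.$$
By (4) and the upper tail in (F3), $EY_{R+1}$ is at least this right-hand side minus $C\sqrt{R_0Ld^{1-c}}$. This completes the induction.

The lower tail in (F3) now gives
$$P(H^*(\mathbb R^d)\le L-t)\le P\big(Y_{R_0}\le R_0(L-t)\big)\le e^{-R_0(t-\Delta)^2/(2L)}\le e^{-d^{1+c}}.\qquad∎$$

Lemma A.4 applies equally to the projection of $X$ onto any $V\in\mathcal V$. Its failure probability permits a union bound over the net of $\mathcal V$.

## Appendix B: Proof of Theorem 3.1

Fix a small $\delta>0$ and $M_0\in[c,C]$. We find a level $L$ such that, with high probability:

(i) $H(\theta)<L$ for all normalized $\theta$ with $M(v)\le M_0-\delta$;

(ii) $H^*(V)\ge L+1$ for all $V$ in the net with $\max_{\mathcal S(V)}M\in[M_0+2\delta,M_0+3\delta]$.

Letting $M_0$ run through a grid of mesh $\delta$ gives $M(\hat v_j)\ge\max_{\mathcal S(\hat V_j)}M-5\delta$, which suffices. By passing to subsequences, we need only consider two cases.

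**Case 1: $nh/(d\log n)\to\infty$.** Take $L=\sqrt{2\pi}\,nhM_0$. Lemma A.3 with a small constant $s$ gives (i). For $V$ as in (ii), Lemma A.1 supplies a normalized $\theta$ with $v\in V$ and $EH(\theta)\ge\sqrt{2\pi}\,nh(M_0+\delta)$. By (F3), $P(H(\theta)<L+1)\le e^{-cnh}$. A union bound gives (ii).

**Case 2: $nh\le Cd\log n$.** Since $\gamma\ge1$, we have $nh=dn^{o(1)}$. Put $\Gamma(s)=s\Lambda'(s)/\Lambda(s)-1$, which is positive and equals $s+O(1)$. By continuity, we can choose $s>0$ such that
$$M_0N\Gamma(s)=d\log(1/g),\qquad\text{where }N=nh\Lambda(s),\quad g=h/\sqrt{1+s}.$$
Then $c\le s=o(\log n)$, with $c$ independent of $\delta$. Thus $N\asymp d\log n/s$, so $N/d\to\infty$ and $N=dn^{o(1)}$. Take $L=M_0nh\Lambda'(s)\asymp N$. Since
$$sL=d\log(1/g)+M_0N,$$
the bound in Lemma A.3 with $M_1=M_0-\delta$ is $e^{-\delta N+o(N)}$. This proves (i).

For (ii) we apply Lemma A.4(b) in $V$. The drop in dimension changes the estimates below only by factors $n^{O(1)}$. Take
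$$k=\lceil M_0N\rceil,\qquad\psi(y)=\frac{e^{sK(y/h)}-1}{h\Lambda(s)}.$$
By Lemma A.1, $\mathcal S(V)$ contains a cap of constant radius on which $M\in[M_0+\delta,M_0+3\delta]$. Under $\nu$, let $v$ be uniform on this cap and $m$ uniform on the middle half of $J(v,\sqrt h)$. Then (1) holds, $F(\theta)=M(v)(1+O(\sqrt h))$, and the supremum in (b) is $O(\sqrt h)$.

Given $\theta$, a planted observation contributes $(\Lambda'(s)-\sqrt{2\pi})/\Lambda(s)$ to the $\mathbb Q$-mean of $H(\theta)$. Any other observation contributes $\sqrt{2\pi}\,hM(v)$. Both statements hold up to factors $1+O(\sqrt h)$, and the variance of $H(\theta)$ is $O(N)$. Hence the event
$$G=\Big\{\big|H(\theta)-L-\sqrt{2\pi}\,nh(M(v)-M_0)\big|\le nh/\log n\Big\}$$
has $\mathbb Q(G)\to1$. On $G$ we have $H(\theta)\ge L+2\delta nh$.

Take $\rho=Tg$ with $T$ a large constant. We have $k/(ng)\le Ce^s$ and $\Gamma(s)\ge\max(c,s-C)$. So, for large $T$,
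$$\log\Big(1+\frac{C_1k}{n\rho}\Big)\le\Gamma(s)-c/2.$$
The left-hand side of (2) is then at most $e^{O(d)-ck/2}\le1$.

For (3), observe that $\sum_{I'}\prod_{i\in I'}(e^{sK(\theta'^\top z_i/h)}-1)\le e^{sH(\theta')}$ and $\binom nk=(en/k)^ke^{o(k)}$. The event $G'$ does not involve $I'$. On it, the logarithm of the average of $W_{I'}(\theta')$ over $I'$ is at most
$$d\log\frac1g+N\Big\{\frac{\sqrt{2\pi}\,s}{\Lambda(s)}(M(v')-M_0)-M_0\log\frac{M(v')}{M_0}\Big\}+o(N).$$
Since $s\ge c$, the ratio $\sqrt{2\pi}\,s/\Lambda(s)$ is bounded above by a constant less than one, independent of $\delta$. For small $\delta$, the expression in braces is therefore at most $-c\delta$. By (1), the left-hand side of (3) is at most $(CTg)^{d-1}g^{-d}e^{-c\delta N}\to0$.

Lemma A.4, with level $L+2\delta nh$ and $t=\delta nh$, proves (ii). ∎

## Appendix C: Proof of Theorem 3.2

For large $n$, define $\beta>1$, $g$, $\eta$ and $k_0$ by
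$$g=h/\sqrt\beta,\qquad nge^\beta=d,\qquad\eta=\beta^{-1/2},\qquad k_0=\frac{d\log(1/g)}\beta.$$
Then $\beta\sim(a+b-1)\log n$ and $k_0\sim\kappa d$. For $S\subset\{1,\dots,n\}$, put $A_S=\sum_{i\in S}z_iz_i^\top$.

### C.1 All Clusters Have the Same Determinant

For $|S|=s$, let $D_s=E\log\det(A_S/d+\eta\,\mathrm{Id})$, and put $D=D_{\lfloor\kappa d\rfloor}$. Call $S$ *regular* if
$$\big|\log\det(A_S/d+\eta\,\mathrm{Id})-D_{|S|}\big|\le d/\beta\quad\text{and}\quad\log\det(A_S/d+\mathrm{Id})\le Cd.$$

**Lemma C.1.** *Each $S$ with $|S|\le2\kappa d$ is regular with probability at least $1-\exp(-d^{4/3})$. Also $D=O(d)$. If $S$ is regular and $|S|=\kappa d+o(d)$, then*
$$\log\det(A_S/d+\eta\,\mathrm{Id})=D+o(d),\qquad\operatorname{tr}\,\eta(A_S/d+\eta\,\mathrm{Id})^{-1}=o(d).$$

**Proof.** Let $Z$ be the matrix with rows $z_i^\top$, $i\in S$. The gradient of the first log-determinant with respect to $Z$ is $2Z(Z^\top Z+\eta d\,\mathrm{Id})^{-1}$. Its singular values are at most $(\eta d)^{-1/2}$. Apply (F2) with $\alpha_\infty=(\eta d)^{-1/2}$, $\alpha_2^2=2/\eta$ and $t=d/\beta$. The second log-determinant is treated in the same way, and its mean is at most $Cd$ by Jensen's inequality. This proves the probability bound.

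For $|S|=d$, the first determinant is at least $\eta d^{-d}$ times the Gram determinant of the $X_i$. The latter is the product of the squared distances of each $X_i$ from the span of its predecessors. If this span has codimension $j$, the squared distance is a sum of $j$ squared coordinates. Its logarithm has conditional mean at least $\log j-C$, by concavity and (F1). Hence $D_d\ge-Cd$.

The increments $D_{s+1}-D_s=E\log(1+z^\top(A_S+\eta d\,\mathrm{Id})^{-1}z)$, with $z$ a new observation, are positive and nonincreasing. Since $D_s\le Cd$ for $s\le2\kappa d$, they are $O(1)$ for $s\ge(1+\kappa)d/2$. This proves the assertions about $D$.

Finally, $y\mapsto\log\det(A_S/d+e^y\mathrm{Id})$ is convex and increases by $O(d)$ on $[\log\eta,0]$. Its derivative at $\log\eta$, which is the stated trace, is therefore $O(d/\log(1/\eta))$. ∎

Define $L(V)$ by
$$\beta L(V)=d\log\frac1g+\frac{d+D}2+\kappa d\log\frac{e\sqrt{2\pi}}\kappa+\log\mathcal Z(V).\tag{5}$$
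Then $L(V)=k_0+O(d/\beta)$. By Lemma A.1, moving $V$ by $o(1)$ changes $\beta L(V)$ by $o(d)$.

### C.2 Lower Bound on the Maximum

**Proposition C.2.** *For every $\delta>0$, with high probability, $H^*(V)\ge L(V)-\delta d/\beta$ for all $V\in\mathcal V$.*

**Proof.** We verify the hypotheses of Lemma A.4(a) for $V=\mathbb R^d$, writing $L=L(V)$ and $\mathcal Z=\mathcal Z(V)$. For other $V$ we project the data. This lowers the dimension by less than $r$ and, by eigenvalue interlacing, changes $D_s$ by $O(\log n)$. Both effects are absorbed in the factors $e^{o(d)}$ below.

*Step 1: the planted law.* Fix $0<\epsilon<1/2$, and take
$$\psi=\phi_g,\qquad k=\Big\lfloor L+\frac{(\kappa-1)d}{2\beta}-\frac{\epsilon\kappa d}\beta\Big\rfloor.$$
Then $k\sim\kappa d$ and $g^de^{\beta k}=e^{O(d)}$. For a unit vector $u$ and $m_0\in\mathbb R$, consider
$$\Theta=\{\theta:\ 1\le|v|\le1+g,\ \ |m-m_0|\le g,\ \ u^\top v\ge|v|/\beta,\ \ F(\theta)\ge c\}.$$
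On the middle half of $J(v,\sqrt g)$ we have $F(v,m)=(1-o(1))M(v)$. A uniform $u$ satisfies $u^\top v\ge|v|/\beta$ with probability $e^{-o(d)}$. Averaging over $u$ and over $m_0\in[-1/g,1/g]$, we find a choice for which
$$\mathcal N:=\int_\Theta F^k\,d\theta\ge\Omega\mathcal Ze^{-o(d)}.$$
Let $\nu$ have density $F^k/\mathcal N$ on $\Theta$. Since $F\le C$ and $\mathcal Z\ge c^d$, it satisfies (1).

*Step 2: the residual sum of squares.* Put
$$\mu_S(\theta)=\min_\xi\{\xi^\top A_S\xi+\eta d|\xi-\theta|^2\}.$$
Call $S\subset I$ *large* if $|I\setminus S|\le\eta d$. There are $e^{o(d)}$ large subsets. Let $G$ be the event that $\theta^\top A_I\theta\le Cdg^2$ and that every large $S$ is regular and satisfies
$$\big|\mu_S(\theta)/g^2-(\kappa-1)d\big|\le\epsilon(\kappa-1)d.\tag{6}$$
This event involves only the observations in $I$. We show that $\mathbb Q(G)\ge3/4$.

For $i\in I$, we have $E_{\mathbb Q}(\theta^\top z_i)^2\le Cg^2$. So the first condition has probability at least $0.9$ for a suitable $C$. Regularity holds with $\mathbb Q$-probability tending to one, by Lemma C.1 and the bound $W_I\le e^{O(d\log n)}$.

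For (6), fix a large $S$ and a constant $t$ with $|t|\le1/2$. Let $G_S$ be the event that $S$ is regular and $\theta^\top A_S\theta\le Cdg^2$. Define
$$\Xi=\eta(A_S/d+\eta\,\mathrm{Id})^{-1},\qquad\Psi=\Big(\frac{\mathrm{Id}+t\,\Xi}{1+t}\Big)^{1/2}.$$
Then $\mu_S(\theta)=\theta^\top A_S\Xi\theta$. Consequently $\xi=\Psi\theta$ satisfies
$$\theta^\top A_S\theta+t\mu_S(\theta)=(1+t)\,\xi^\top A_S\xi.$$
On $G_S$, Lemma C.1 gives $\det\Psi=(1+t)^{-d/2}e^{o(d)}$. Comparing eigenvalues gives $(\Psi-\mathrm{Id})^2\preceq A_S/(\eta d)$, so $|\xi-\theta|^2\le Cg^2/\eta$. Thus $\xi$ lies in a deterministic $o(1)$-neighborhood $\Theta^+$ of $\Theta$.

Integrating out the observations in $I\setminus S$ gives a factor $F^{k-|S|}\le e^{o(d)}$. We then change variables from $\theta$ to $\xi$ for fixed data, and obtain
$$\begin{aligned}
E_{\mathbb Q}\big[e^{-t\mu_S/(2g^2)};G_S\big]
&\le\frac{(1+t)^{d/2}e^{o(d)}}{\mathcal N}\int_{\Theta^+}E\prod_{i\in S}\phi_g\big(\sqrt{1+t}\;\xi^\top z_i\big)\,d\xi\\
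&\le\frac{(1+t)^{(d-|S|)/2}e^{o(d)}}{\mathcal N}\int_{\Theta^+}M(v)^{|S|}\,dv\,dm\\
&\le(1+t)^{-(\kappa-1)d/2}e^{o(d)}.
\end{aligned}$$
Chernoff's bound with $t=\pm\epsilon/2$ shows that $G_S$ holds and (6) fails with probability at most $e^{-c(\epsilon)d}$. A union bound over large $S$ proves $\mathbb Q(G)\ge3/4$.

On $G$, the minimizer defining $\mu_I(\theta)$ is within $O(g/\sqrt\eta)$ of $\theta$. Normalizing it multiplies it by $1+o(1)$. Since $K(x)\ge1-x^2/2$, the resulting $\tilde\theta$ satisfies
$$\sum_{i\in I}K(\tilde\theta^\top z_i/h)\ge k-(1+\epsilon+o(1))\frac{(\kappa-1)d}{2\beta}\ge L-\frac{2\epsilon\kappa d}\beta.\tag{7}$$

*Step 3: conditions (2) and (3).* Take $\rho=Tg$. The left-hand side of (2) is at most $C^dT^{d-k}$, with $C$ independent of $T$. Since $\kappa>1$, (2) holds for a large constant $T$.

We split (3) according to $S=I\cap I'$. If $|S|=j$, the expectation of $W_IW_{I'}$ over the data is at most $(C/g)^j$. Also $P(|S|=j)\le\binom kj(k/n)^j$. Hence the subsets that are not large contribute at most
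$$(CTg)^{d-1}\,2^k\,(Ce^\beta)^{k-\eta d}=e^{O(d)-\beta\eta d}\to0.$$

Suppose now that $S$ is large, and put $l=k-|S|$. Drop $1_{G'}$ and integrate out the observations in $I'\setminus I$. This replaces $W_{I'}$ by $W_S$. The constraint $u^\top v\ge|v|/\beta$ excludes nearly opposite directions, so $\vartheta\le Tg$ implies $|\theta'-\theta|\le CTg$. In particular, $\eta d|\theta'-\theta|^2/g^2=o(d)$. Inserting this term in the exponent and evaluating a Gaussian integral, we obtain on $G$
$$\begin{aligned}
\int_{\vartheta\le\rho}W_S(\theta')\,\nu(d\theta')
&\le\frac{e^{o(d)}}{\mathcal N}\,\frac{(2\pi g^2)^{(d+1-|S|)/2}\,e^{-\mu_S(\theta)/(2g^2)}}{\det(A_S+\eta d\,\mathrm{Id})^{1/2}}\\
&\le\frac{g^{l+d}}{(\sqrt{2\pi}\,g)^k\mathcal Z}\exp\Big\{-\frac{d+D}2-\frac{(1-\epsilon)(\kappa-1)d}2+o(d)\Big\}.
\end{aligned}$$
For each $S$ there are at most $n^l/l!$ choices of $I'$, and $(ng)^l/l!\le e^{ng}=e^{o(d)}$. Sum over the $e^{o(d)}$ large subsets, divide by $\binom nk=(en/k)^ke^{o(d)}$, and use $EW_I=1$. By (5), the logarithm of this contribution is at most
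$$\beta(k-L)-\frac{(1-\epsilon)(\kappa-1)d}2+o(d)\le-\frac{\epsilon(\kappa+1)d}2+o(d).$$
This proves (3).

Apply Lemma A.4(a) with the level in (7) and $t=d/\beta^2$. A union bound over the net, with $\epsilon$ small enough, completes the proof. ∎

### C.3 Location of the Maximizers

Fix $0<\delta<\varepsilon/(4r)$ and write $\hat\theta_j=(\hat v_j,\hat m_j)$. Apply Lemma A.3 with bandwidth $\sqrt2\,h$ and $s=\beta$. Since $K(t/\sqrt2)=\sqrt{K(t)}$ and $nh\Lambda(\beta)=O(d)$, with high probability
$$\sum_i\sqrt{K(\theta^\top z_i/h)}\le k_0+Cd/\beta\quad\text{for all normalized }\theta.\tag{8}$$
Let $\mathcal G$ be the event on which $\mathcal E$, (8) and the conclusion of Proposition C.2 hold, and all sets of size at most $2\kappa d$ are regular. There are $e^{O(d\log n)}$ such sets, so $P(\mathcal G)\to1$. On $\mathcal G$ we have $H(\hat\theta_j)=k_0+O(d/\beta)$. This proves the last assertion of the theorem.

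*Step 1: each maximizer has a large neighborhood of high values.* Work on $\mathcal G$, fix $j$, and put $K_i=K(\hat\theta_j^\top z_i/h)$. By (8),
$$\sum_i\min(K_i,1-K_i)\le4\sum_i\big(\sqrt{K_i}-K_i\big)=O(d/\beta).$$
Thus $I=\{i:K_i\ge1/2\}$ has size $\kappa d+o(d)$. Moreover, $A=\sum_iK_iz_iz_i^\top\preceq A_I+A'$, where $A'\succeq0$ has trace $O(d^2/\beta)$. Concavity of the log-determinant gives
$$\log\det(A/d+\eta\,\mathrm{Id})\le D+o(d)+\frac{\operatorname{tr}A'}{\eta d}=D+o(d).$$
By Lemma A.2, we have $H\ge H(\hat\theta_j)-d/(2\beta)$ on a set of volume at least $\Omega g^de^{-D/2-o(d)}$ within distance $h$ of $\hat\theta_j$.

Let $\mathcal T$ be the deterministic set of tuples $(\theta_1,\dots,\theta_r)$ such that $|m_j|\le n$ for all $j$ and $(v_1,\dots,v_r)$ is within distance $\sqrt r\,h$ of $B_n$. For such a tuple, let $u=(u_1,\dots,u_r)$ be the Gram–Schmidt frame of $(v_1,\dots,v_r)$. Then $|u_j-v_j|=O(h)$ and $u\in B_n^\varepsilon$. Put
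$$V_j=\{u_1,\dots,u_{j-1}\}^\perp,\qquad\ell_j=L(V_j)-\frac d{2\beta}-\frac{2\delta d}\beta.$$
Let $\mathcal R$ be the random subset of $\mathcal T$ on which $H(\theta_j)\ge\ell_j$ for all $j$. If $\mathcal G$ holds and $(\hat v_1,\dots,\hat v_r)\in B_n$, then $\mathcal R$ contains the product of the $r$ sets found above. Hence
$$\operatorname{vol}\mathcal R\ge(\Omega g^de^{-D/2})^re^{-o(d)}.\tag{9}$$

*Step 2: the expected volume.* Fix a tuple in $\mathcal T$, and put
$$s_j=\beta+\log\frac{\kappa}{\sqrt{2\pi}\,M(u_j)},\qquad\chi_j=e^{s_jK(\theta_j^\top z_1/h)}-1.$$
Then $nE\chi_j\le nhM(v_j)\Lambda(s_j)=\kappa d+o(d)$. The $v_j$ are nearly orthonormal, so by (F1) any product of two or more distinct $\chi_j$ has mean $O((d/n)^2)$. Therefore
$$E\exp\Big\{\sum_js_jH(\theta_j)\Big\}=\Big(E\prod_j(1+\chi_j)\Big)^n\le e^{r\kappa d+o(d)}.$$
Markov's inequality, (5) and $\ell_j=\kappa d+o(d)$ give
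$$P\big(H(\theta_j)\ge\ell_j\text{ for all }j\big)\le(g^de^{-D/2})^re^{2r\delta d+o(d)}\prod_{j=1}^r\frac{M(u_j)^{\kappa d}}{\mathcal Z(V_j)}.$$
The last product is the density of $\Pi$ with respect to the uniform law on frames.

The set $\mathcal T$ is contained in $\{||v|-1|\le\sqrt r\,h,\ |m|\le n\}^r$, which has volume $\Omega^re^{o(d)}$. By rotation invariance, the Gram–Schmidt frame of a uniform point of this set is uniform. Integration therefore gives
$$E\operatorname{vol}\mathcal R\le(\Omega g^de^{-D/2})^re^{2r\delta d+o(d)}\,\Pi(B_n^\varepsilon).$$
Comparing this with (9), we conclude that
$$P\big((\hat v_1,\dots,\hat v_r)\in B_n\big)\le P(\mathcal G^c)+e^{(2r\delta-\varepsilon+o(1))d}\to0.\qquad∎$$

## Appendix D: Proofs of Corollaries 4.1 and 4.2

**Proof of Corollary 4.1.** On a subspace of codimension $j-1$, the minimum of $v^\top\Sigma v$ over unit vectors is at most $\lambda_j$. For $\gamma\ge1$, the inequalities follow from this and Theorem 3.1.

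Let $\gamma<1$. Under $\Pi$, condition on $V_j$, and let $u\in\mathcal S(V_j)$ attain the minimum $\lambda_*\le\lambda_j$. Write $v_j=\pm\sqrt{1-y}\,u+\sqrt y\,w$ with a unit vector $w\perp u$, and condition also on $w$. With $\omega=w^\top\Sigma w$, we have
$$\tau:=v_j^\top\Sigma v_j=\lambda_*+(\omega-\lambda_*)y.$$
The density of $y$ is proportional to $\tau^{-\kappa d/2}y^{(d-j-2)/2}(1-y)^{-1/2}$. The function $\log(\tau-\lambda_*)-\kappa\log\tau$ increases strictly up to $\tau=\kappa\lambda_*/(\kappa-1)=\lambda_*/\gamma$ and then decreases strictly. By Laplace's method,
$$\Pi\big(|\tau-\min(\omega,\lambda_*/\gamma)|>\delta\ \big|\ V_j,w\big)\le e^{-c(\delta)d}.$$
This is trivial when $\omega-\lambda_*\le\delta$, and it is uniform over the remaining $(\lambda_*,\omega)$ by compactness. For $j=1$, we have $\lambda_*=\lambda_1$ and $\omega\ge\lambda_2$. Since $v^\top\Sigma v$ is Lipschitz, Theorem 3.2 gives both inequalities.

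In the diagonal example, $\hat v_1^\top\Sigma\hat v_1=1-(1-\lambda)(\hat v_1^\top e_1)^2\le1$. It therefore converges in probability to $\min(1,\lambda/\bar\gamma)$, which gives the stated formula. ∎

**Proof of Corollary 4.2.** Every projection is symmetric and log-concave, so zero is a mode. Fourier inversion gives $M(v)=e^{\zeta(q)}/\sqrt{2\pi}$, where $q=(v^\top e_1)^2$. The function $\zeta$ is continuous and strictly increasing on $[0,1]$, and $\zeta(q)=O(q^2)$ at zero. Dropping the denominator in its definition shows that $\zeta(q)<-\frac12\log(1-q)$ on $(0,1)$. The ratio defining $\kappa_c$ is therefore greater than one and tends to infinity at both endpoints. This proves the first assertion.

Under $\Pi$, the density of $q$ for the first component is proportional to $e^{\kappa d\zeta(q)}(1-q)^{(d-3)/2}q^{-1/2}$. It concentrates exponentially near the maximizers of
$$\Phi_\kappa(q)=\kappa\zeta(q)+\tfrac12\log(1-q).$$
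If $\kappa<\kappa_c$, the only maximizer is zero. If $\kappa>\kappa_c$ and $q<q_c$, then
$$\Phi_\kappa(q)\le(\kappa-\kappa_c)\zeta(q)<(\kappa-\kappa_c)\zeta(q_c)=\Phi_\kappa(q_c),$$
so all maximizers are at least $q_c$. Theorem 3.2 completes the proof. ∎

## References

Achlioptas, D. and Coja-Oghlan, A. (2008). Algorithmic barriers from phase transitions. *Proceedings of the 49th IEEE Symposium on Foundations of Computer Science*, 793–802.

Adamczak, R., Litvak, A. E., Pajor, A., and Tomczak-Jaegermann, N. (2010). Quantitative estimates of the convergence of the empirical covariance matrix in log-concave ensembles. *Journal of the American Mathematical Society*, 23:535–561.

Baik, J., Ben Arous, G., and Péché, S. (2005). Phase transition of the largest eigenvalue for nonnull complex sample covariance matrices. *Annals of Probability*, 33:1643–1697.

Bickel, P. J., Kur, G., and Nadler, B. (2018). Projection pursuit in high dimensions. *Proceedings of the National Academy of Sciences*, 115:9151–9156.

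Bobkov, S. and Ledoux, M. (1997). Poincaré's inequalities and Talagrand's concentration phenomenon for the exponential distribution. *Probability Theory and Related Fields*, 107:383–400.

Boucheron, S., Lugosi, G., and Massart, P. (2000). A sharp concentration inequality with applications. *Random Structures & Algorithms*, 16:277–292.

Croux, C. and Ruiz-Gazen, A. (2005). High breakdown estimators for principal components: the projection-pursuit approach revisited. *Journal of Multivariate Analysis*, 95:206–226.

Derrida, B. (1981). Random-energy model: an exactly solvable model of disordered systems. *Physical Review B*, 24:2613–2626.

Diaconis, P. and Freedman, D. (1984). Asymptotics of graphical projection pursuit. *Annals of Statistics*, 12:793–815.

Frieze, A. M. (1990). On the independence number of random graphs. *Discrete Mathematics*, 81:171–175.

Goldenshluger, A. and Zeevi, A. (2004). The Hough transform estimator. *Annals of Statistics*, 32:1908–1932.

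Huang, B., Sellke, M., and Sun, N. (2026). Algorithmic threshold for high-dimensional projection pursuit I: general theory. arXiv:2608.29416.

Klartag, B. (2023). Logarithmic bounds for isoperimetry and slices of convex sets. *Ars Inveniendi Analytica*. arXiv:2303.14938.

Li, G. and Chen, Z. (1985). Projection-pursuit approach to robust dispersion matrices and principal components: primary theory and Monte Carlo. *Journal of the American Statistical Association*, 80:759–766.

Lovász, L. and Vempala, S. (2007). The geometry of logconcave functions and sampling algorithms. *Random Structures & Algorithms*, 30:307–358.

*Minimum-spacing midpoints and their application to mode estimation* (2026). arXiv:2612.18415.

Montanari, A. and Zhou, K. (2022). Overparametrized linear dimensionality reductions: from projection pursuit to two-layer neural networks. arXiv:2206.06526.

Paul, D. (2007). Asymptotics of sample eigenstructure for a large dimensional spiked covariance model. *Statistica Sinica*, 17:1617–1642.

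Sando, K. and Hino, H. (2020). Modal principal component analysis. *Neural Computation*, 32:1901–1935. arXiv:2008.03400.
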